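\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{coro}{Corollary}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Grad}{\mathrm{Grad}}

\title{Learning Privately over Distributed Features:\\The Optimal Trade-off between Risk and Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the features of a dataset are divided among several parties, a party may need to protect an entire feature. We determine the cost of this protection for regularized risk minimization with smooth convex losses. Let $M$ parties hold $d$ bounded features, and require their messages to be $(\varepsilon,\delta)$-differentially private with respect to replacing one feature column. We prove that, for every fixed number $T$ of rounds, the minimax excess risk is
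\[
\Big(\frac{\sqrt M}{\varepsilon d}\Big)^{\frac23(1-4^{-T})}
\]
up to logarithmic factors, uniformly over the number of samples. The exponents $1/2,\,5/8,\,21/32,\ldots$ increase to $2/3$, and no amount of interaction improves on $2/3$, even for logistic regression. Reaching this limit takes a doubly logarithmic number of rounds. The algorithm is efficient and uses no trusted server. The lower bounds allow arbitrary local computation and messages of any length.
\end{abstract}

\section{Introduction}

Useful features of the same samples are often held by different organizations. A joint model can be far more accurate than any local one, but training it requires messages that depend on the features. Sometimes the sensitive object is a whole column of the data matrix, such as a proprietary score or the readings of one sensor.

Hu, Liu, Kong and Niu \cite{hu} proposed to protect exactly this object, by making the shared values differentially private with respect to a change in one feature column. Their design rests on two attractive ideas. First, this kind of privacy should become cheaper as the number of features grows. Second, a method that does more local work and uses fewer rounds should lose less privacy. These ideas raise a basic question: what is the smallest risk that \emph{any} feature-private protocol can achieve in $T$ rounds?

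It is not clear that the answer tends to zero at all. A column has $N$ entries, so its influence on the vector of $N$ predictions grows with $N$. Also, the optimal model may put a large weight on a single feature.

In this paper, we answer the question for smooth convex losses. Write
\begin{equation}\label{eq:rate}
\Delta=\frac{\sqrt M}{\varepsilon d},\qquad e_T=\frac23\,(1-4^{-T}).
\end{equation}
We give a $T$-round algorithm with excess risk $\tilde O(\Delta^{e_T})$, whatever the number of samples. Its communication and computation are polynomial in $d$ and $\log N$. A variant with more rounds attains $\tilde O(\Delta^{2/3})$ while each party sends a single number per query.

We then prove matching lower bounds. Every private protocol has excess risk $\Omega(\Delta^{2/3})$ on $l_2$-regularized logistic regression, and the exponent $e_T$ is optimal for every $T$. Thus more features do make privacy cheaper. On the other hand, too few rounds provably hurt. At a fixed total privacy budget, each additional round gives a polynomial improvement that local computation cannot replace. The main tool is a round elimination argument in Wasserstein distance, applied to a convex program whose minimizer follows a chain of high-dimensional pointers.

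\subsection{Related Work}

{\bf Privacy of Feature Columns.} The mechanism of \cite{hu} releases $\D_m(x_m+\xi_m)$ with Gaussian $\xi_m$, and no risk bound is given for it. Its privacy claim also needs repair. The released vector has a nondegenerate Gaussian law on the column space of $\D_m$. When there are more samples than local features, neighbouring matrices can have different column spaces, and the two laws are then mutually singular. We take the problem from \cite{hu} and use none of its theorems. Column-level privacy also arises in synthetic control, where \cite{rho} gives centralized algorithms whose error bounds grow with the number of columns.

{\bf Jointly Private Optimization.} If each feature is viewed as an agent, our problem is a separable convex program with one coupling constraint per sample. \cite{hsu,huang} solve such programs under joint differential privacy with a trusted curator. Their guarantees deteriorate polynomially with the number of coupling constraints, which here is $N$. We follow their principle of computing each agent's output from its own data and a private public signal. Our bounds have no dependence on $N$ and account for rounds.

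{\bf Learning over Distributed Features.} \cite{heinze} shares perturbed random projections in one round. For the privacy of \emph{records}, minimax rates are known for componentwise local privacy \cite{amorino}, correlation estimation \cite{chak} and two-server linear regression \cite{auddy}. The last two papers compare interactive with non-interactive protocols. These results protect a row and do not yield rates for protecting a column. We know of no earlier minimax rate for feature-private training over distributed features.

{\bf Techniques.} The algorithm combines noisy Gram matrices \cite{gauss}, kernel stochastic gradient descent \cite{kivinen}, variance reduction \cite{svrg} and multilevel Monte Carlo \cite{giles}. Our information bound adapts the fingerprinting and score arguments of \cite{buv,cwz,ccv}, and passes from Fisher information to mutual information as in \cite{aras}. The induction over rounds is modelled on pointer chasing \cite{nw}, with pointers encoded by Fourier features \cite{rahimi}.

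\section{Feature-Private Risk Minimization}

Let $\D\in\R^{N\times d}$ have rows $\D^1,\ldots,\D^N$. Each of $M\ge2$ parties holds a block $\D_m$ of $d/M$ columns and must output the corresponding block $x_m$ of the model. The objective is
\begin{equation}\label{eq:F}
F(x)=\frac1N\sum_{i=1}^N l_i(\D^ix)+\frac12\|x\|_\Lambda^2,\qquad \|x\|_\Lambda^2=x^\top\Lambda x,
\end{equation}
where $\Lambda\succeq0$ is diagonal. As in \cite{hu}, the labels are absorbed into the losses and are not protected. The losses and $\Lambda$ are public.

\begin{assume}\label{ass}
\begin{enumerate}
\item $|\D_{ij}|\le d^{-1/2}$ for all $i,j$. In particular, $\|\D^i\|\le1$.
\item Each $l_i$ is convex, $l_i'$ is $1$-Lipschitz, and $|l_i'(0)|\le1$.
\item $F$ has a minimizer $x^*$ with $\|x^*\|\le1$.
\end{enumerate}
\end{assume}

The first item says that the features have a common scale. The second covers the logistic, squared and Huber losses with labels in $\{-1,1\}$. Strong convexity is not assumed.

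A \emph{round} consists of a broadcast by a central node, which holds no features, followed by simultaneous replies from all parties. Everyone sees all messages and may use private coins. The sequence of messages is the transcript $\Pi$. After the last round, party $m$ computes $\hat x_m$ from $\Pi$, its columns and its coins. It keeps $\hat x_m$ locally.

\begin{defi}
A protocol is $(\varepsilon,\delta)$-\emph{feature-private} if
\[
\Pr(\Pi\in S\mid\D)\le e^\varepsilon\Pr(\Pi\in S\mid\D')+\delta
\]
for every event $S$ and all $\D,\D'$ that satisfy Assumption~\ref{ass}.1 and differ in one column.
\end{defi}

\begin{defi}
The \emph{minimax excess risk} $\mathcal E_T=\mathcal E_T(d,M,\varepsilon,\delta)$ is the infimum of all $\alpha$ with the following property. For every $N$, every choice of losses and every $\Lambda$, some $(\varepsilon,\delta)$-feature-private $T$-round protocol achieves $F(\hat x)-F(x^*)\le\alpha$ with probability at least $2/3$ whenever Assumption~\ref{ass} holds. We put $\mathcal E_\infty=\inf_T\mathcal E_T$.
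\end{defi}

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$, so that $\Delta\ge1/d$. The letters $C$ and $c_0$ denote positive absolute constants. On $\R^N$ we use $\langle u,v\rangle_N=u^\top v/N$ and its norm $\|\cdot\|_N$. The adjoint of a matrix $E$ with $N$ rows is then $E^*=E^\top/N$. The exponents in \eqref{eq:rate} satisfy
\begin{equation}\label{eq:rec}
e_0=0,\qquad 4e_r=2+e_{r-1}.
\end{equation}

\section{The Dictionary Sharing Algorithm}

The algorithm lets the central node run many gradient steps on the replies of a single round. To make this possible, the parties report predictions for a list of vectors, and the central node decides afterwards how to combine them.

{\bf Queries.} A \emph{dictionary of size $n$} is a matrix $V$ with $d$ rows whose $j$th row has norm at most $\sqrt{n/d}$ and is a function of column $j$ of $\D$ and the transcript so far. Party $m$ can compute its own block $V_m$. On a \emph{query} $(i,V,\sigma)$, it replies with
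\begin{equation}\label{eq:reply}
\D_m^iV_m+\cN\big(0,(\sigma^2/M)I\big).
\end{equation}
The \emph{cost} of this query is $n/\sigma^2$. Suppose a model is represented as $w=Vc$, where the coefficient vector $c$ does not depend on the noise in this query. Summing the replies and multiplying by $c$, the central node obtains
\[
S_\sigma(i,w)=\D^iw+\sigma\|c\|\xi,\quad \xi\sim\cN(0,1),\qquad\text{and}\qquad Y_\sigma(i,w)=l_i'\big(S_\sigma(i,w)\big).
\]
Every occurrence of $S$ or $Y$ below uses a separate query.

{\bf Gradient estimates.} Let $Z(i)$ be a randomized function of a row index, used as a control variate. The estimate $\Grad(w,H,Z)$ is formed as follows. For each $h=0,\ldots,H$, draw $4^h$ independent uniform rows. Give each drawn row $i$ the coefficient
\[
a=\begin{cases}4^{-h}\big(Y_{2^h\sigma}(i,w)-Y_{2^{h+1}\sigma}(i,w)\big),&h<H,\\[2pt] 4^{-H}\big(Y_{2^H\sigma}(i,w)-Z(i)\big),&h=H.\end{cases}
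\]
Return the sum of $a(\D^i)^\top$ over all draws. Thus accurate queries, which are costly, are made on few rows.

{\bf Parameters.} Let $L=C_0\log d$ for a large constant $C_0$, and put
\[
\Gamma=\frac1{\Delta^2L^4\log(1/\delta)},\qquad K_r=\lceil\Gamma^{e_r/2}\rceil,\qquad \eta=\frac1{24},\qquad\Theta=(I+\eta\Lambda)^{-1}.
\]
If $\Gamma\le1$, the parties output zero without communicating. Otherwise they run Algorithm~\ref{alg}, with $T$ reduced to $T_0=\max\{1,\lceil\log_4\log d\rceil\}$ if it is larger. The map $\mathrm{clip}_\tau$ truncates each coordinate to $[-\tau,\tau]$.

\begin{algorithm}[t]
\caption{The Dictionary Sharing Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE $Z:=0$, $g:=0$
\FOR{round $r=1,\ldots,T$}
\STATE $(K_-,K,K_+):=(K_{r-1},K_r,K_{r+1})$
\STATE $\sigma:=(KL)^{-1/2}$, \ $H:=\lceil\log_4(LK/K_-)\rceil$, \ $\tau:=2K\sqrt{L/(K_-d)}$
\STATE -----\emph{Solve}, starting from $x_0:=0$
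\FOR{$t=0,\ldots,K-1$}
\STATE $o_t:=-\eta\sum_{u=1}^t\Theta^ug$, \quad $\tilde x_t:=x_t-o_t+\mathrm{clip}_\tau(o_t)$
\STATE $\hat g_t:=\Grad(\tilde x_t,H,Z)$, \quad $x_{t+1}:=\Theta\big(x_t-\eta(g+\hat g_t)\big)$
\ENDFOR
\STATE Let $\bar x$ and $\bar x'$ be the averages of $x_t$ and $\tilde x_t$ over $1\le t\le K-1$
\STATE If $r=T$, each party outputs its block of $\bar x$ and the algorithm stops
\STATE -----\emph{Compress}, starting from $w_0:=0$
\FOR{$t=0,\ldots,K-1$}
\STATE Draw a uniform row $i$ and set $R_t:=S_\sigma(i,w_t)-S_\sigma(i,\bar x')$, \quad $w_{t+1}:=w_t-\frac12R_t(\D^i)^\top$
\ENDFOR
\STATE $\bar w:=\frac1K\sum_{t<K}w_t$
\STATE -----\emph{Refresh}
\STATE $Z(\cdot):=Y_\sigma(\cdot,\bar w)$, with the current $\sigma$ and $\bar w$
\STATE $g:=$ the average of $\lceil LK_+^2/K\rceil$ independent copies of $\Grad(\bar w,\lceil\log_4K\rceil,0)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

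{\bf One round per outer iteration.} In Algorithm~\ref{alg}, the subscript $t$ counts steps. The central node stores only coefficients. Since $x_t=o_t-\eta\sum_{u<t}\Theta^{t-u}\hat g_u$, the model $\tilde x_t$ is represented by the following dictionary. It contains $\mathrm{clip}_\tau(o_t)$ with coefficient $1$. For every row $i$ drawn at a step $u<t$, it contains $\Theta^{t-u}(\D^i)^\top$ with coefficient $-\eta a$. Call the coefficient vector $c_t$. The size of this dictionary is at most
\begin{equation}\label{eq:size}
d\tau^2+\tfrac43\,4^HK\le10LK^2/K_-.
\end{equation}
Padding these dictionaries with zero columns and averaging them represents $\bar x'$ with the same size and with coefficient vector $c_K$. The models $w_t$ and $\bar w$ use the $K$ rows drawn in \emph{Compress}, which form a dictionary of size $K$.

The central node draws all row indices for a round in advance and broadcasts them together with the coefficients of $g$. This determines every dictionary of the round, so the parties answer all queries at once. The central node then carries out the steps in order.

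The three stages have separate roles. \emph{Solve} improves the risk from about $1/K_-$ to about $1/K$ at cost $\tilde O(K^4/K_-)$, which explains \eqref{eq:rec}. \emph{Compress} moves the result to a much smaller dictionary. This makes it affordable for \emph{Refresh} to estimate the gradient as accurately as the next round requires. Clipping applies only to what is reported, and the output $\bar x$ is not clipped.

\subsection{Privacy Analysis}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg} is $(\varepsilon,\delta)$-feature-private.
\end{theorem}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, for every $T\ge1$, with probability at least $0.9$ the output of Algorithm~\ref{alg} satisfies
\[
F(\hat x)-F(x^*)\le C\log^2(d/\delta)\,\Delta^{e_T}.
\]
\end{theorem}

The algorithm makes $\tilde O(\Delta^{-4/3})$ queries. If each inner step is given its own round, the central node can send $c$ first, and each party can reply with the product of \eqref{eq:reply} and $c$. This is one number per query, and both theorems remain valid.

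\section{Lower Bounds for Differentially Private Sharing}

We first show that the exponent $2/3$ cannot be improved, even for the model used in the experiments of \cite{hu}.

\begin{theorem}\label{thm:inf}
If $\Delta\le c_0$ and $\delta\le d^{-5}$, then $\mathcal E_\infty\ge c_0\Delta^{2/3}$. This holds already for the logistic loss with $\Lambda=\lambda I$, for a suitable $\lambda$.
\end{theorem}

In the hard instance, a small set of features carries large weights. Their combined prediction points in a direction that the other parties must compensate for. The set is too small for that direction to be revealed privately.

\subsection{Round Complexity Analysis}

\begin{theorem}\label{thm:T}
If $\Delta\le c_0$ and $\delta\le d^{-5}$, then $\mathcal E_T\ge(\log d)^{-CT}\Delta^{e_T}$ for every $T\ge1$.
\end{theorem}

Here the features form a chain of levels, held alternately by two groups of parties. Each level encodes a table too large to reveal privately. The residual left by one level determines which linear combination of the next table's columns matters. We show that a protocol can advance by only one level per round.

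The neighbouring relation in \cite{hu} also requires $\|\D_m-\D_m'\|\le1$. Both of our hard instances have $N\le d/4$, so every column replacement meets that requirement.

\begin{coro}\label{cor}
Let $\Delta\le c_0$ and $d^{-O(1)}\le\delta\le d^{-5}$. Up to factors polylogarithmic in $d$, we have $\mathcal E_T\asymp\Delta^{e_T}$ for each fixed $T$, and $\mathcal E_\infty\asymp\Delta^{2/3}$. If $\Delta\le d^{-\Omega(1)}$, then $(1+o(1))\log_4\log d$ rounds are necessary and sufficient for excess risk $\Delta^{2/3}(\log d)^{O(1)}$.
\end{coro}

\section{Conclusion}

We have determined how the cost of protecting a feature depends on the numbers of features, parties and rounds. The cost is governed by the single parameter $\sqrt M/(\varepsilon d)$, and each round removes three quarters of the remaining gap to the exponent $2/3$.

The results concern the training transcript and convex losses. Publishing the model or later predictions would need a further privacy budget. The bound for finite $T$ uses specially chosen smooth losses and unequal ridge weights, so particular losses may reach the exponent $2/3$ in fewer rounds. We have not determined the exact logarithmic factors.

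\begin{thebibliography}{99}\small
\bibitem{hu} Y. Hu, P. Liu, L. Kong, D. Niu. Learning privately over distributed features: An ADMM sharing approach. arXiv:1907.07735, 2019.
\bibitem{rho} S. Rho, R. Cummings, V. Misra. Differentially private synthetic control. AISTATS, 2023.
\bibitem{hsu} J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA, 2016.
\bibitem{huang} Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. SODA, 2018.
\bibitem{heinze} C. Heinze-Deml, B. McWilliams, N. Meinshausen. Preserving differential privacy between features in distributed estimation. arXiv:1703.00403, 2017.
\bibitem{amorino} C. Amorino, A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.
\bibitem{chak} A. Chakraborty, A. Auddy, T. T. Cai. When data can't meet: Estimating correlation across privacy barriers. NeurIPS, 2025.
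\bibitem{auddy} A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
\bibitem{gauss} C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. STOC, 2014.
\bibitem{kivinen} J. Kivinen, A. Smola, R. Williamson. Online learning with kernels. IEEE Trans. Signal Process., 2004.
\bibitem{svrg} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
\bibitem{buv} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{cwz} T. T. Cai, Y. Wang, L. Zhang. The cost of privacy in generalized linear models: Algorithms and minimax lower bounds. arXiv:2011.03900, 2020.
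\bibitem{ccv} T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint, 2024.
\bibitem{aras} E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
\bibitem{nw} N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
\bibitem{rahimi} A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
\bibitem{bs} M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.
\bibitem{tal} M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.
\end{thebibliography}

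\newpage
\section{Supplementary Materials}

\subsection{Proof of Theorem~\ref{thm:priv}}

We use three facts about zero-concentrated differential privacy (zCDP) from \cite{bs}. Adding $\cN(0,s^2I)$ to a function of $l_2$ sensitivity $u$ is $u^2/(2s^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy.

Fix the past transcript. Replacing column $j$ changes only the term $\D_{ij}V_j$ in its owner's reply, and changes it by at most $2\sqrt n/d$. A query of cost $n/\sigma^2$ is therefore $2\varepsilon^2\Delta^2(n/\sigma^2)$-zCDP.

One call to $\Grad$ with a dictionary of size $n$ costs at most $2(H+1)n/\sigma^2$, plus $4^H$ evaluations of $Z$. For large $C_0$, all calls have $H+1\le L$. In \emph{Solve}, an evaluation of $Z$ costs at most $LK_-^2$. By \eqref{eq:size}, the three stages cost at most
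\[
20L^3K^4/K_-+4L^2K^2K_-,\qquad 11L^2K^4/K_-,\qquad 4L^3KK_+^2\le4L^3K_+^4/K,
\]
respectively. These bounds hold for every input satisfying Assumption~\ref{ass}.1. By \eqref{eq:rec}, $K_r^4/K_{r-1}\le16\Gamma$. The total cost is thus at most $CT_0L^3\Gamma\le L^4\Gamma/32$ for large $C_0$. This gives $\rho\le\varepsilon^2/(16\log(1/\delta))$, and hence $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:up}}

Put $z^*=\D x^*$ and $y_i^*=l_i'(z_i^*)$. Then $|y_i^*|\le2$ and $\D^*y^*=-\Lambda x^*$. Define
\[
b_i(s)=l_i(s)-l_i(z_i^*)-y_i^*(s-z_i^*),\qquad B(x)=\frac1N\sum_ib_i(\D^ix),
\]
so that $F(x)-F(x^*)=B(x)+\frac12\|x-x^*\|_\Lambda^2$. Each $b_i$ is convex and $1$-smooth, with minimum $0$ at $z_i^*$. Hence
\begin{gather}
b_i'(s)^2\le2b_i(s),\qquad b_i(s+h)\le b_i(s)+b_i'(s)h+h^2/2\le2b_i(s)+h^2,\label{eq:b1}\\
b_i'(s+h)(s-z_i^*)\ge b_i(s)-h^2/2.\label{eq:b2}
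\end{gather}
To get \eqref{eq:b2}, combine $b_i(s+h)\le b_i'(s+h)(s+h-z_i^*)$ with $b_i(s)\le b_i(s+h)-b_i'(s+h)h+h^2/2$. We also have $\|\D^*u\|\le\|u\|_N$ and $\|\D^*u\|_\infty\le\|u\|_N/\sqrt d$.

For a control variate $Z$, let $\bar z_i=\E Z(i)$ and $\nu(Z)=\frac1N\sum_i\E(Z(i)-y_i^*)^2$, where the expectations are over its own query noise. The invariant at the start of a round is
\begin{equation}\label{eq:inv}
\nu(Z)\le L/K_-,\qquad \|e\|\le1/K,\quad\text{where }e=g-\D^*\bar z.
\end{equation}
It holds in the first round. The following four lemmas propagate it.

\begin{lemma}\label{lem:grad}
Fix $w=Vc$ and let $f_i=\E Y_\sigma(i,w)$. Let $\hat g=\Grad(w,H,Z)$, and let $A$ be the sum of its squared coefficients. Then $\E\hat g=\D^*(f-\bar z)$ and
\[
\E\|\hat g-\E\hat g\|^2\le\E A\le5(H+1)\sigma^2\|c\|^2+4^{-H}\big(4B(w)+2\nu(Z)\big).
\]
\end{lemma}
{\bf Proof.} The means telescope. The draws are independent and $\|\D^i\|\le1$, so the variance is at most $\E A$. Since $l_i'$ is $1$-Lipschitz, each $h<H$ contributes at most $4^{-h}(4^h+4^{h+1})\sigma^2\|c\|^2$ to $\E A$. For a uniform row $i$, \eqref{eq:b1} gives
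\begin{equation}\label{eq:Y}
\E\big(Y_s(i,w)-y_i^*\big)^2\le2B(w)+s^2\|c\|^2\qquad(s>0).
\end{equation}
So $h=H$ contributes at most $2\sigma^2\|c\|^2+4^{-H}(4B(w)+2\nu(Z))$. \hfill$\square$

\begin{lemma}\label{lem:clip}
Under \eqref{eq:inv}, $|\D^i(x_t-\tilde x_t)|^2\le1/K$ for all $i$ and $t$.
\end{lemma}
{\bf Proof.} The matrix $J=\eta\sum_{u=1}^t\Theta^u$ is diagonal, with $0\preceq J\preceq KI$ and $J\Lambda\preceq I$. We have
\[
o_t=-J\D^*(\bar z-y^*)+o',\qquad o'=J\Lambda x^*-Je.
\]
The first term has sup norm at most $K\sqrt{\nu(Z)/d}\le\tau/2$, and $\|o'\|\le2$. Therefore
\[
\|x_t-\tilde x_t\|_1\le\sum_j(|o_j'|-\tau/2)_+\le\frac{\|o'\|^2}{2\tau}\le\frac2\tau.
\]
It follows that $|\D^i(x_t-\tilde x_t)|^2\le4/(\tau^2d)\le1/K$. \hfill$\square$

In the next two lemmas, we condition on a past that satisfies \eqref{eq:inv}. We expose the row indices and query noises in the order in which the steps use them. The symbol $\E_t$ conditions on all steps before step $t$.

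\begin{lemma}\label{lem:solve}
$\E[F(\bar x)-F(x^*)]\le C/K$ and $\E[\|\bar x\|^2+\|c_K\|^2]\le C$.
\end{lemma}
{\bf Proof.} Put $u_t=x_t-x^*$, $v_t=g+\hat g_t-\D^*y^*$, $B_t=B(x_t)$ and $\chi_t=\|c_t\|^2/K\ge1/K$. Let $f$ and $A_t$ be as in Lemma~\ref{lem:grad} for $\hat g_t$. Then
\[
(I+\eta\Lambda)u_{t+1}=u_t-\eta v_t,\qquad\|c_{t+1}\|^2=\|c_t\|^2+\eta^2A_t,\qquad\E_tv_t=\D^*(f-y^*)+e.
\]
Here $f_i-y_i^*=\E_t b_i'(\D^ix_t+h_i)$, where $h_i=\D^i(\tilde x_t-x_t)+\sigma\|c_t\|\xi$. Lemma~\ref{lem:clip} gives $\E_th_i^2\le2\chi_t$. By \eqref{eq:b2} and \eqref{eq:b1},
\[
\langle\D^*(f-y^*),u_t\rangle\ge B_t-\chi_t,\qquad\|\D^*(f-y^*)\|^2\le4B_t+4\chi_t,\qquad B(\tilde x_t)\le2B_t+1/K.
\]
Since $4^{-H}\nu(Z)\le1/K$, Lemma~\ref{lem:grad} gives $\E_tA_t\le8B_t+11\chi_t$. Consequently $\E_t\|v_t\|^2\le16B_t+21\chi_t$. For $\Psi_t=\|u_t\|^2+\|c_t\|^2$ we obtain
\begin{align*}
\E_t\big[\Psi_{t+1}+2\eta\|u_{t+1}\|_\Lambda^2\big]&\le\Psi_t-2\eta(B_t-\chi_t)+2\eta\|u_t\|/K+\eta^2(24B_t+32\chi_t)\\
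&\le(1+1/K)\Psi_t-\eta B_t.
\end{align*}
As $\Psi_0\le2$, we get $\E\Psi_t\le6$ for $t\le K$. Summing gives $\sum_{t<K}\E[\eta B_t+2\eta\|u_{t+1}\|_\Lambda^2]\le8$. The claims follow from convexity and $K\ge2$. \hfill$\square$

\begin{lemma}\label{lem:refresh}
The invariant \eqref{eq:inv} holds in the next round with probability at least $1-C/L$.
\end{lemma}
{\bf Proof.} The coefficient vector $c_t'$ of $w_t$ satisfies $\|c_t'\|^2=\frac14\sum_{u<t}R_u^2$. Put $\Psi_t'=\|w_t-\bar x\|^2+\|c_t'\|^2$, and let $s_t=\D^i(w_t-\bar x)$ for the row drawn at step $t$. Then
\[
\Psi_{t+1}'\le\Psi_t'-R_ts_t+\tfrac12R_t^2=\Psi_t'-\tfrac12s_t^2+\tfrac12(R_t-s_t)^2.
\]
By Lemma~\ref{lem:clip}, $\E_t(R_t-s_t)^2\le(1+\|c_K\|^2+\Psi_t')/K$. With Lemma~\ref{lem:solve}, this yields $\E\Psi_t'\le C$ for $t\le K$, and then $\sum_t\E s_t^2\le C$. Hence
\[
\E B(\bar w)\le2\E B(\bar x)+\E\|\D(\bar w-\bar x)\|_N^2\le C/K.
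\]
The coefficient vector of $\bar w$ has norm at most $\|c_K'\|$. By \eqref{eq:Y}, the new $Z$ has $\E\nu(Z)\le C/K$.

By Lemma~\ref{lem:grad} and $\nu(0)\le4$, each copy of $\Grad$ in \emph{Refresh} has conditional mean $\D^*\bar z$ for the new $Z$, and expected conditional variance at most $C/K$. So the new $e$ has $\E\|e\|^2\le C/(LK_+^2)$. Markov's inequality completes the proof. \hfill$\square$

We can now prove the theorem. Suppose $\Gamma>1$ and $T\le T_0$. The invariant holds in round $T$ except with probability $CT_0/L\le0.05$. By Lemma~\ref{lem:solve} and Markov's inequality, with probability at least $0.9$ the excess risk is at most
\[
C/K_T\le C\Gamma^{-e_T/2}\le C\log^2(d/\delta)\Delta^{e_T}.
\]
For $T>T_0$, use $\Delta^{e_{T_0}}\le2\Delta^{2/3}\le2\Delta^{e_T}$, which holds because $1/d\le\Delta\le1$. If $\Gamma\le1$, convexity gives $F(0)-F(x^*)\le\frac1N\sum_i|l_i'(0)z_i^*|\le1\le\Gamma^{-e_T/2}$. \hfill$\square$

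\subsection{Proof of Theorem~\ref{thm:inf}}

Both lower bounds use random instances. It suffices to show that Assumption~\ref{ass} holds with probability $1-o(1)$, while any private protocol reaches the stated risk with probability at most $1/2$. Here $o(1)$ tends to zero with $\Delta$, uniformly in the other parameters. We divide the parties into two \emph{sides}, each with at least $d/3$ columns. Unused columns are zero.

The likelihood of a partial transcript is a product with one factor per speaker. So if the speakers' inputs and coins are independent, they remain independent given the partial transcript. We call this the \emph{product property}.

Let $\mathcal W$ denote the quadratic Wasserstein distance and $\cN$ the standard Gaussian law. We use the inequalities of Talagrand \cite{tal} and Gross \cite{gross}:
\begin{equation}\label{eq:tg}
\mathcal W(\pi,\cN)^2\le2\,\mathrm{KL}(\pi\|\cN)\le\int\Big\|\nabla\log\frac{d\pi}{d\cN}\Big\|^2d\pi.
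\end{equation}
Also, a ball of radius $\sqrt k/5$ in $\R^k$ has volume at most $(2\pi e/25)^{k/2}<1$. Hence, if $\theta'\in\R^k$ has independent coordinates with densities at most $1/2$, and $\hat\theta$ is independent of $\theta'$, then
\begin{equation}\label{eq:ball}
\Pr\big(\|\hat\theta-\theta'\|\le\sqrt k/5\big)\le2^{-k}.
\end{equation}

A \emph{table} is a matrix $P\in\R^{G\times p}$ of independent standard Gaussians, with rows $P_g$. Given $P$, a \emph{record of rate} $q\le1/G$ is a pair $(\gamma,\zeta)$. Here $\gamma$ equals each $g\in\{1,\ldots,G\}$ with probability $q$, and $\zeta\sim\cN(P_\gamma,I_p)$. With the remaining probability the record is blank.

\begin{lemma}\label{lem:info}
Let $p\le d$ and $\delta\le d^{-5}$. Suppose each column of $\D$ is either fixed or a fixed function of its own record, the records are independent given $P$, and Assumption~\ref{ass}.1 always holds. Then every $(\varepsilon,\delta)$-feature-private protocol satisfies
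\[
2I(P;\Pi)\le G\,(4q^2/\Delta^2+8).
\]
\end{lemma}
{\bf Proof.} Fix $P$ and $g$. The score of the records with respect to $P_g$ is $\sum_js_j$, where $s_j=\mathbf 1\{\gamma_j=g\}(\zeta_j-P_g)$. The score of the transcript is therefore $\sum_m\phi_m(\Pi)$, where
\[
\phi_m(\Pi)=\E\Big[\sum_{j\text{ held by }m}s_j\;\Big|\;\Pi\Big].
\]
The parties' sums are independent and centred. By the product property they are also independent given $\Pi$. So the $\phi_m$ are orthogonal in $L^2$.

Fix $m$, and put $n_0=d/M$ and $\upsilon=\E\|\phi_m\|^2=\sum_{j\text{ held by }m}\E\langle s_j,\phi_m(\Pi)\rangle$. Let $\Pi'$ be a transcript obtained after resampling record $j$. Write $X=\langle s_j,\phi_m(\Pi)\rangle$ and $X'=\langle s_j,\phi_m(\Pi')\rangle$. Since $\Pi'$ has the law of $\Pi$ and is independent of $s_j$, we have $\E X'=0$ and $\E|X'|\le q\sqrt\upsilon$. Gaussian moments and Jensen's inequality give $\E\|s_j\|^4\le3p^2$ and $\E\|\phi_m\|^4\le3p^2n_0^2$. So $X$ and $X'$ have $L^2$ norm at most $2p\sqrt{n_0}$.

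Let $f,f'$ be densities of $(s_j,\Pi)$ and $(s_j,\Pi')$ with respect to a common measure. Pointwise,
\[
|f-f'|\le(e^\varepsilon-1)f'+(f-e^\varepsilon f')_++(f'-e^\varepsilon f)_+.
\]
By privacy, each of the last two terms has integral at most $\delta$. They are bounded by $f$ and $f'$, respectively. Cauchy--Schwarz now gives $\E X\le2\varepsilon q\sqrt\upsilon+4p\sqrt{n_0\delta}$. Summing over $j$ and solving for $\upsilon$,
\[
\upsilon\le4(n_0q\varepsilon)^2+8pn_0^{3/2}\sqrt\delta.
\]
Summing over $m$ and $g$, the expected squared norm of the transcript's full score is at most $G(4q^2/\Delta^2+8)$.

The posterior of $P$ given $\Pi$ is a Gaussian mixture. The gradient of its log-density relative to the prior is this score. Apply the second inequality in \eqref{eq:tg} and average over $\Pi$. \hfill$\square$

The next lemma describes how a minimizer changes when columns are added. The \emph{residual} of a model is the vector of loss derivatives at its predictions.

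\begin{lemma}\label{lem:add}
Let $x'$ minimize \eqref{eq:F} for columns $\D'$ and penalty $\Lambda'$, with residual $y'$. Append columns $E$ with penalty $\lambda I$, and let $(x,w)$ be the new minimizer. Suppose $\|Eu\|_N^2\le\mu\|u\|^2$ for all $u$, and $\Lambda'\succeq\mu I$. Put $w^\sharp=-E^*y'/\lambda$. Then
\[
\|w\|\le\|w^\sharp\|,\qquad\|w-w^\sharp\|\le(\mu/\lambda)\|w^\sharp\|,\qquad\|x-x'\|\le\|w^\sharp\|.
\]
\end{lemma}
{\bf Proof.} Let $y$ be the new residual. The optimality conditions give $\D'^*(y-y')=-\Lambda'(x-x')$ and $E^*(y-y')=\lambda(w^\sharp-w)$. Each $l_i'$ is nondecreasing and $1$-Lipschitz, so
\[
\|y-y'\|_N^2\le\langle y-y',\D'(x-x')+Ew\rangle_N=-\|x-x'\|_{\Lambda'}^2+\langle y-y',Ew\rangle_N.
\]
It follows that $\langle w^\sharp-w,w\rangle\ge0$, that $\|y-y'\|_N\le\sqrt\mu\|w\|$, and that $\|x-x'\|_{\Lambda'}^2\le\mu\|w\|^2$. These give the three claims in order. \hfill$\square$

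{\bf The instance.} Let $p$ be a power of two in $[20\Delta^{-2/3},40\Delta^{-2/3})$. Put $n=\lfloor d/3\rfloor$ and $\lambda=100/p$. Since $d\ge1/\Delta$, both $p$ and $n/p$ tend to infinity. There are $N=4p$ rows with logistic loss. Of these, $2p$ \emph{anchor} rows have label $+1$. The others form $p$ pairs with opposite labels.

The first side has $n$ records of rate $1/p$ from a table $P\in\R^{1\times p}$. A blank record gives a zero column. Any other record gives the column equal to $(pd)^{-1/2}$ on the anchor rows and to $\mathrm{sign}(\zeta_i)/\sqrt d$ on both rows of pair $i$.

The second side has fixed columns. For each column $h$ of a $p\times p$ Hadamard matrix, it holds $k'=\lfloor n/p\rfloor$ copies of the column equal to $0$ on the anchor rows and to $h_i/\sqrt d$ on pair $i$.

{\bf The minimizer.} With probability $1-o(1)$, the number $k$ of non-blank records lies in $[n/(2p),2n/p]$. We then apply Lemma~\ref{lem:add} twice with $\mu=1/p$, starting from no columns.

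For the $k$ nonzero columns of the first side, $w_j^\sharp=1/(4\lambda\sqrt{pd})$, so $\|w^\sharp\|\le1/400$. Put $a=\|w^\sharp\|\sqrt{k/d}$, which is of order $p^{-1/2}$. The prediction of $w^\sharp$ on pair $i$ is $a$ times the average of $k$ signs. The prediction of $w$ differs from it by at most $a/100$. Given $P$, these signs are independent with mean
\[
\varphi(P_i),\qquad\text{where }\varphi(s)=2\Pr(\cN(0,1)\le s)-1.
\]
At prediction $s$, the mean residual of a pair is $\frac12\tanh(s/2)=s/4+O(|s|^3)$. So with probability $1-o(1)$, the vector of these mean residuals is $\frac a4(\varphi(P)+\vartheta)$ with $\|\vartheta\|\le0.02\sqrt p$.

For the second side, orthogonality of the Hadamard columns gives
\[
w^\sharp=-\kappa\,U(\varphi(P)+\vartheta)/\sqrt p,\qquad\kappa=\frac{a\sqrt{k'/d}}{8\lambda},
\]
where $U$ is a fixed matrix with orthonormal columns. The number $\kappa$ lies between a positive absolute constant and $0.01$. It is proportional to $k$, and $k=(1+o(1))n/p$ with probability $1-o(1)$. So $\kappa=(1+o(1))\kappa_0$, where $\kappa_0$ is its deterministic value at $k=n/p$. Lemma~\ref{lem:add} shows that $\|x^*\|\le1$, and that the second side's part of $x^*$ is within $0.04\kappa_0$ of $-\kappa_0U\varphi(P)/\sqrt p$.

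{\bf The reduction.} Suppose $F(\hat x)-F(x^*)\le\lambda\kappa_0^2/20000$. Strong convexity gives $\|\hat x-x^*\|\le\kappa_0/100$. Applying $-\sqrt p\,U^\top/\kappa_0$ to the second side's output produces $\hat\theta$ with $\|\hat\theta-\varphi(P)\|\le\sqrt p/10$.

By Lemma~\ref{lem:info} and \eqref{eq:tg}, we can couple $P$, conditionally on $\Pi$, with a standard Gaussian $P'$ such that
\[
\E\|P-P'\|^2\le4/(p\Delta)^2+8\le p/1000.
\]
By the product property, $P'$ can be taken independent of $\Pi$ and the second side's coins, and hence of $\hat\theta$. The function $\varphi$ is $1$-Lipschitz, so $\|\varphi(P)-\varphi(P')\|\le\sqrt p/10$ with probability at least $0.9$. The coordinates of $\varphi(P')$ are independent and uniform on $[-1,1]$. By \eqref{eq:ball}, the protocol succeeds with probability at most $0.1+o(1)$. Since $\lambda\kappa_0^2=\Omega(\Delta^{2/3})$, the theorem follows. \hfill$\square$

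\subsection{Proof of Theorem~\ref{thm:T}}

{\bf Parameters.} In this subsection $L=\log d$, and $Q=L^{C_1T}$ for a large constant $C_1$. Put $G_r=\lceil Q^4\Delta^{-e_r}\rceil$ for $0\le r\le T$. If $G_T>\Delta^{-2/3}$, then $\Delta^{e_T}\le2Q^4\Delta^{2/3}$, and Theorem~\ref{thm:inf} gives the claim. So assume $G_T\le\Delta^{-2/3}\le d^{2/3}$. This implies $T\le L$.

Let $n=\lfloor d/(3T+6)\rfloor$ and $p_0=1$. For $1\le r\le T$, let $p_r$ be the least power of two that is at least $Q^2(G_r\Delta)^{-2}$. Put $p_{T+1}=p_T$. From $G_r^3\le\Delta^{-2}$, $e_1=1/2$ and \eqref{eq:rec}, we get, for $1\le r\le T$,
\begin{equation}\label{eq:par}
n\ge QG_T,\qquad Q^2G_r\le p_r\le2Q^{-6}d,\qquad\frac{G_r}{\sqrt{G_{r-1}p_r}}\ge\frac{Q^5}2.
\end{equation}

{\bf The pointer chain.} For $1\le r\le T+1$, choose $G_{r-1}$ distinct columns of a Hadamard matrix of order $p_r/2$, so that distinct rows of the resulting matrix have inner product at most $G_{r-1}/2$ in absolute value. A random choice works: by Hoeffding's inequality for sampling without replacement, it fails with probability at most $2d^2e^{-G_{r-1}/8}$. Repeat each row twice, with phases $\phi_i=0$ and $\phi_i=\pi/2$. This gives a sign matrix $W_r$ with $p_r$ rows and $W_r^\top W_r=p_rI$. With $\omega=\sqrt{2L}$, define
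\[
\Phi_r(\theta)_i=\sqrt{2/p_r}\,\cos\Big(\omega(W_r\theta)_i/\sqrt{G_{r-1}}+\phi_i\Big),\qquad\theta\in\R^{G_{r-1}}.
\]

\begin{lemma}\label{lem:phi}
$\|\Phi_r(\theta)\|=1$ and $\|\Phi_r(\theta)-\Phi_r(\theta')\|^2\le4L\|\theta-\theta'\|^2/G_{r-1}$. For standard Gaussian $\theta$, we have $\E\,\Phi_r(\theta)\Phi_r(\theta)^\top\preceq(4/p_r)I$.
\end{lemma}
{\bf Proof.} The first claim follows from the pairing of phases. The second follows from $W_r^\top W_r=p_rI$.

For the third, write each product of two cosines as a sum. Rows $u,u'$ from different pairs have $\|u\pm u'\|^2\ge G_{r-1}$, so both terms have mean at most $e^{-\omega^2/2}=1/d$ in absolute value. Within a pair, one term is $\cos(\pi/2)=0$ and the other obeys the same bound. Thus off-diagonal entries are at most $2/(p_rd)$ in absolute value. Diagonal entries are at most $2/p_r$. Since $p_r\le d$, every absolute row sum is at most $4/p_r$. \hfill$\square$

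Take independent tables $P_r\in\R^{G_r\times p_r}$ for $0\le r\le T$, and set
\[
\theta_0=P_0,\qquad\theta_r=P_r\Phi_r(\theta_{r-1}).
\]
Each $\theta_r$ is standard Gaussian. We use the convention $\Phi_0\equiv1$.

{\bf The instance.} The rows form blocks $0,\ldots,T+1$. Block $r$ has rows $(i,+)$ and $(i,-)$ for $1\le i\le p_r$, repeated so that all blocks have $2\max_rp_r$ rows. Put $b=Q^{-2}$ and $a_r=b\sqrt{n/(dG_r)}$. In block $0$, let $l'_{(1,\pm)}=\mp1$. In block $r\ge1$, let
\[
l'_{(i,\pm)}(s)=\frac12\Big[s\mp\frac{a_{r-1}}\omega\cos\Big(\frac{\omega s}{a_{r-1}}+\phi_i\Big)\Big].
\]
These losses satisfy Assumption~\ref{ass}.2. Put $\beta_0=1$ and $\beta_r=a_{r-1}/(2\sqrt2\,\omega)$. If both rows $(i,\pm)$ of block $r\ge1$ have prediction $u_i$, where $u=a_{r-1}W_r\theta/\sqrt{G_{r-1}}$, then their residuals are
\begin{equation}\label{eq:res}
u_i/2\mp\beta_r\sqrt{p_r}\,\Phi_r(\theta)_i.
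\end{equation}

The columns form levels $0,\ldots,T+1$. Even levels belong to one side and odd levels to the other. Level $r\le T$ has $n$ records of rate $1/G_r$ from $P_r$. A record $(\gamma,\zeta)$ gives the column with entries
\[
\pm\frac{\zeta_i}{L\sqrt d}\ \text{ on row $(i,\pm)$ of block $r$},\qquad\frac{(W_{r+1})_{i\gamma}}{\sqrt d}\ \text{ on both rows $(i,\pm)$ of block $r+1$},
\]
and zero elsewhere. If $\|\zeta\|_\infty>L$, the column is replaced by zero, so Assumption~\ref{ass}.1 always holds. The columns of a level with the same $\gamma$ form a \emph{group}.

Level $T+1$ is fixed. For each $g\le G_T$, it has $k=\lfloor n/G_T\rfloor$ copies of the column equal to $(W_{T+1})_{ig}/\sqrt d$ on both rows $(i,\pm)$ of block $T+1$, and zero elsewhere. The ridge weights of the levels are
\[
\lambda_r=\frac{\beta_r\sqrt n}{b(T+2)L\sqrt{p_rd}}\quad(r\le T),\qquad\lambda_{T+1}=\frac Q{G_T}.
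\]
Unused columns have ridge weight $1$.

We prove two lemmas. The first shows that a good solution reveals $\theta_T$. The second shows that $T$ rounds do not.

\begin{lemma}\label{lem:min}
There are a fixed number $\kappa\in[Q^{-4},Q^{-3}]$ and a fixed matrix $U$ with orthonormal columns such that, with probability $1-o(1)$, $\|x^*\|\le1$ and the level-$(T+1)$ part of $x^*$ is within $o(\kappa)$ of $-\kappa U\theta_T/\sqrt{G_T}$.
\end{lemma}
{\bf Proof.} With probability $1-o(1)$, no column is replaced by zero. We may therefore analyse the instance without replacements.

\emph{Operator norms.} Let $E_r$ be the matrix of level $r$. With probability $1-o(1)$, every group of every level $r\le T$ has at most $2n/G_r$ columns, by \eqref{eq:par} and the Chernoff bound. A standard Gaussian $s\times t$ matrix has norm at most $2(\sqrt s+\sqrt t)$ except with probability $e^{-(s+t)/2}$. Apply this to $P_r$ and to the noise in its records. For $1\le r\le T$, it shows that the matrix with columns $\zeta_j$ has norm at most $C\sqrt{p_rn/G_r}$. Hence
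\[
\|E_ru\|_N^2\le\Big(\frac{C}{L^2G_r}+\frac{2n}{dG_r}\Big)\|u\|^2\le\frac{\|u\|^2}{G_r}.
\]
So we can use Lemma~\ref{lem:add} with $\mu_0=1$, with $\mu_r=1/G_r$ for $1\le r\le T$, and with $\mu_{T+1}=1/G_T$. The $\mu_r$ are nonincreasing. Moreover $\lambda_0\ge Q^2L^{-O(1)}$ and $\lambda_r\ge L^{-O(1)}(G_{r-1}p_r)^{-1/2}$ for $1\le r\le T$. By \eqref{eq:par}, $\lambda_r\ge Q\mu_r$ for all $r$.

\emph{Adding the levels in order.} Let $w_r$ be the level-$r$ part of the minimizer that uses only levels $0,\ldots,r$. For $r\le T$, define
\[
\tilde\theta_{r,g}=\frac{G_r}{b\sqrt n}\sum_{j:\gamma_j=g}w_{r,j}.
\]
This minimizer predicts exactly $a_rW_{r+1}\tilde\theta_r/\sqrt{G_r}$ on block $r+1$.

When level $r$ is added, the previous residual on block $r+1$ has opposite values on $(i,+)$ and $(i,-)$. It contributes nothing to $E_r^*y'$. On block $r$, the term $u_i/2$ in \eqref{eq:res} cancels. By the choice of $\lambda_r$, the vector in Lemma~\ref{lem:add} is
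\[
w_{r,j}^\sharp=b\langle\zeta_j,\tilde\Phi\rangle/\sqrt n,\qquad\tilde\Phi=\Phi_r(\tilde\theta_{r-1}).
\]
Let $\theta_r^\sharp$ be the group sums of $w_r^\sharp$, scaled like $\tilde\theta_r$. Put $\rho_r=\|\tilde\theta_r-\theta_r\|/\sqrt{G_r}$ and $\rho_{-1}=0$.

Condition on the levels below $r$. Then $\tilde\Phi$ is a fixed unit vector, and $\langle\zeta_j,\tilde\Phi\rangle\sim\cN(0,2)$. Given also $P_r$, the vector $\theta_r^\sharp$ is an average of $n$ independent vectors with mean $P_r\tilde\Phi$. Using \eqref{eq:par} and Lemma~\ref{lem:phi},
\[
\E\|w_r^\sharp\|^2=2b^2,\qquad\frac{\E\|\theta_r^\sharp-P_r\tilde\Phi\|^2}{G_r}\le\frac{2G_r}n\le\frac2Q,\qquad\frac{\E\|P_r\tilde\Phi-\theta_r\|^2}{G_r}\le4L\rho_{r-1}^2.
\]
Except with probability $3(T+1)/L^2=o(1)$, all these squared norms are at most $L^2$ times their conditional means. Lemma~\ref{lem:add} and the bound on group sizes then give
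\[
\|\tilde\theta_r-\theta_r^\sharp\|/\sqrt{G_r}\le\sqrt2\,\|w_r-w_r^\sharp\|/b\le2L/Q.
\]
Thus $\rho_r\le4LQ^{-1/2}+2L^{3/2}\rho_{r-1}$. For large $C_1$, it follows that $\rho_T=o(1)$.

\emph{The last level.} Its columns see only the term $u_i/2$ in \eqref{eq:res}. Since $W_{T+1}$ has orthogonal columns,
\[
w_{T+1}^\sharp=-\kappa U\tilde\theta_T/\sqrt{G_T},\qquad\kappa=\frac{a_T\sqrt{k/d}}{2(T+2)\lambda_{T+1}}\in[Q^{-4},Q^{-3}],
\]
where $U$ repeats each coordinate $k$ times and divides by $\sqrt k$. With probability $1-o(1)$, $\|\theta_T\|\le2\sqrt{G_T}$. Lemma~\ref{lem:add} now gives the stated approximation, as well as
\[
\|x^*\|\le2\sum_r\|w_r^\sharp\|\le3(T+1)Lb+6\kappa\le1.
\]
\hfill$\square$

For the analysis, let the side holding level $r-1$ announce $\theta_{r-1}$ at the end of round $r$. It can compute this vector from its table and the previous announcement. The protocol ignores these announcements. Let $\cF_r$ consist of the first $r$ rounds together with $\theta_0,\ldots,\theta_{r-1}$. The product property applies to this extended conversation, where the input of a side comprises its tables, records and coins. Define
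\[
\psi_r=\E\,\mathcal W\big(\mathrm{law}(\theta_r\mid\cF_r),\cN\big)^2/G_r.
\]

\begin{lemma}\label{lem:elim}
For every $(\varepsilon,\delta)$-feature-private protocol, $\psi_0=0$ and $\psi_r\le64/Q+16L\psi_{r-1}$ for $1\le r\le T$.
\end{lemma}
{\bf Proof.} The first claim holds because $\cF_0$ is empty. Fix $r\ge1$ and write $P,G,p$ for $P_r,G_r,p_r$. Let $\mathsf S$ be the side holding level $r$, and $\mathsf S'$ the other side.

Replies are simultaneous, so we may list those of $\mathsf S$ first. Let $\cH$ consist of $\cF_{r-1}$, the broadcast of round $r$, and the replies of $\mathsf S$ in round $r$. Passing from $\cF_{r-1}$ to $\cH$ adds no message of $\mathsf S'$. Passing from $\cH$ to $\cF_r$ adds only messages of $\mathsf S'$. By the product property,
\begin{equation}\label{eq:laws}
\mathrm{law}(\theta_{r-1}\mid\cH)=\mathrm{law}(\theta_{r-1}\mid\cF_{r-1}),\qquad\mathrm{law}(P\mid\cF_r)=\mathrm{law}(P\mid\cH).
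\end{equation}

\emph{Little is known about the table.} The variable $\cH$ is a function of $\Pi$ and the other levels' tables, and the other levels are independent of $P$. So $I(P;\cH)$ is at most the mutual information of $P$ and $\Pi$ given the other levels' tables and records. Lemma~\ref{lem:info} and \eqref{eq:par} give $2I(P;\cH)\le12Gp/Q^2$.

Conditionally on $\cH$, couple $P$ optimally with a standard Gaussian matrix $P'$, independently of the input of $\mathsf S'$. By \eqref{eq:tg},
\[
\E\|P-P'\|_F^2\le12Gp/Q^2.
\]
Let $J=\E[P^\top P'\mid\cH]/G$. For any orthogonal $O$, the matrix $P'O$ is also standard Gaussian. Optimality of the coupling gives $\mathrm{tr}(JO)\le\mathrm{tr}J$ for all such $O$. Hence $J$ is symmetric and positive semidefinite.

Treating rows as column vectors, we have $G(J-I)=\sum_g\E[(P_g-P_g')P_g'^\top\mid\cH]$. The coordinates of $P_g'$ are conditionally orthonormal. By Bessel's inequality, the $g$th term has squared Frobenius norm at most $\E[\|P_g-P_g'\|^2\mid\cH]$. Therefore $\E\|J-I\|_F^2\le12p/Q^2$. The positive part $\Xi$ of $I-J$ thus satisfies
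\begin{equation}\label{eq:xi}
0\preceq\Xi\preceq I,\qquad\E\,\mathrm{tr}\,\Xi\le4p/Q.
\end{equation}

\emph{Little is known in the direction of the pointer.} Put $\Phi=\Phi_r(\theta_{r-1})$. Given $\cF_r$, this is a fixed unit vector, and $(P,P')$ has the same law as given $\cH$. So $(P\Phi,P'\Phi)$ couples the conditional law of $\theta_r$ with $\cN$. Both vectors have unconditional second moment $G$. Hence
\[
\psi_r\le\E\|P\Phi-P'\Phi\|^2/G=2\,\E\,\Phi^\top(I-J)\Phi\le2\,\E\,\Phi^\top\Xi\Phi.
\]
By \eqref{eq:laws}, there is a standard Gaussian $\theta'$, independent of $\cH$, with $\E\|\theta_{r-1}-\theta'\|^2=G_{r-1}\psi_{r-1}$. Put $\Phi'=\Phi_r(\theta')$. Since $\Xi$ is a function of $\cH$, Lemma~\ref{lem:phi} and \eqref{eq:xi} give
\[
\psi_r\le4\,\E\,\Phi'^\top\Xi\Phi'+4\,\E\|\Phi-\Phi'\|^2\le\frac{16}p\,\E\,\mathrm{tr}\,\Xi+16L\psi_{r-1}\le\frac{64}Q+16L\psi_{r-1}.
\]
\hfill$\square$

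We can now prove the theorem. Let $\hat\theta$ be the result of applying $-\sqrt{G_T}\,U^\top/\kappa$ to the level-$(T+1)$ part of the output. Recall that $F(x)-F(x^*)\ge\frac12\|x-x^*\|_\Lambda^2$. On the event of Lemma~\ref{lem:min}, an excess risk of at most $\lambda_{T+1}\kappa^2/20000$ therefore implies $\|\hat\theta-\theta_T\|\le\sqrt{G_T}/10$.

By Lemma~\ref{lem:elim}, $\psi_T\le64T(16L)^T/Q=o(1)$ for large $C_1$. Conditionally on $\cF_T$, couple $\theta_T$ optimally with a standard Gaussian $\theta'$. Then $\|\theta_T-\theta'\|\le\sqrt{G_T}/10$ with probability $1-o(1)$. Levels $T$ and $T+1$ are on different sides, so by the product property $\theta'$ can be taken independent of $\hat\theta$. By \eqref{eq:ball}, the protocol succeeds with probability $o(1)$. Finally,
\[
\lambda_{T+1}\kappa^2/20000\ge Q^{-12}\Delta^{e_T}=(\log d)^{-12C_1T}\Delta^{e_T}.
\]
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

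The rates follow from Theorems~\ref{thm:priv}--\ref{thm:T}, and $T_0$ rounds attain $\Delta^{2/3}(\log d)^{O(1)}$. Conversely, suppose that $T\le T_0$ rounds attain such a bound. Theorem~\ref{thm:T} gives $4^{-T}\log(1/\Delta)=O(T\log\log d)$. If $\Delta\le d^{-\Omega(1)}$, then $4^T=\Omega\big(\log d/(\log\log d)^2\big)$. Thus $T\ge(1-o(1))\log_4\log d$. \hfill$\square$

\end{document}
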